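# Stockout-Based Substitution Under the Nested Logit Model with a Space Constraint Across Nests

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many units of each product to stock when all nests share limited space and customers, arriving one by one, choose among the products still in stock according to the nested logit model. For any fixed $\epsilon>0$, we give a randomized algorithm that obtains a $1-\epsilon$ fraction of the optimal expected revenue. Its number of real arithmetic operations is polynomial in the numbers of nests and products, the expected number of customers and the logarithm of the range of the preference weights. We make two assumptions. First, the number of customers has an increasing failure rate or, more generally, satisfies a fixed bound on its dispersion. Second, each dissimilarity parameter either equals one or lies in $(0,\bar\gamma]$ for a fixed $\bar\gamma<1$. The preference weights, revenues and space requirements are arbitrary, and the space constraint holds exactly. Our approach rests on a change of time under which the nests sell their inventories independently of each other.

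---

Capacitated assortment models charge a product for the space that it occupies and then treat it as available to every customer. A shelf, however, holds a finite number of units. When a product sells out, its demand moves to the remaining products, and it moves mostly to similar ones. The nested logit model is designed to capture this pattern. Under this model, a cheap product may suppress the sales of an expensive product in its nest until the moment it runs out. The value of a unit of space therefore depends on the random order and timing of all stockouts.

Feldman and Topaloglu (2015) show how to share capacity across nests when products never run out. They build a short list of candidate assortments for each nest and combine the lists through a knapsack problem. In this paper, we ask whether the problem still decomposes by nests when products do run out. We choose an integer inventory for each product, subject to a limit on the total space. A random number of customers then arrive, and each one sees all products that remain in stock. We maximize the total expected revenue. With a single customer, this is the space constrained assortment problem, which is already NP-hard (Désir et al. 2022). With many customers, the objective is an expectation over a Markov chain with exponentially many states.

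**Main Contributions.** We give a randomized polynomial time approximation scheme for this problem, under the assumptions on demand and on the dissimilarity parameters stated in the abstract. To our knowledge, it is the first approximation scheme for stockout-based substitution under the nested logit model. The number of nests is part of the input. The guarantee is not asymptotic, so an instance may mix products stocked in bulk with products stocked in single units.

The proof has three parts. First, we give each nest a random clock. The products in a nest run out independently on this clock, and different nests are independent as well. Second, we construct a polynomial list of candidate inventory vectors for each nest. The main obstacle is that a clock depends nonlinearly on the entire path of the remaining preference weight, which may pass through many scales. We control it with a constant number of separable statistics, one of which is a tangent to this nonlinear functional. Third, we show that a slight thinning of the inventories earns nearly the same revenue from fewer customers. This slack absorbs the errors made in combining the nests.

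**Related Literature.** Davis et al. (2014) solve the unconstrained assortment problem under the nested logit model. Gallego and Topaloglu (2014) add constraints within nests, and Feldman and Topaloglu (2015) add constraints across nests. Désir et al. (2022) and Segev (2022) give approximation schemes for capacitated versions. Products do not run out in any of these papers.

Mahajan and van Ryzin (2001) study stocking decisions under stockout-based substitution. Goyal et al. (2016) and Aouad et al. (2019) give approximation algorithms for models based on preference lists. Under the multinomial logit model, Aouad et al. (2018) obtain a constant factor for increasing failure rate demand. Sun et al. (2024) improve the factor to $0.268-\epsilon$, and to $0.474-\epsilon$ for deterministic demand, under a limit on the number of units. They also give constant factors under a space constraint. The closest result to ours is by Aouad and Segev (2023), who give an approximation scheme under the multinomial logit model with a limit on the number of units. They allow any demand distribution, which we do not, but their running time is exponential in the logarithm of the range of the preference weights. For general choice models, Feldman et al. (2026) derive approximation guarantees from static assortment algorithms, and Sun and Udwani (2026) obtain a factor of $(1-1/e)^2$ for ranking-based models with equal prices.

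We borrow several ideas. Combining candidate lists, and linearizing a concave power by its tangent, come from Gallego and Topaloglu (2014) and Feldman and Topaloglu (2015). Embedding sequential draws in continuous time goes back to Athreya and Karlin (1968). Dynamic programming over rounded sums is standard, as in Désir et al. (2022). Enumerating a profile of logarithmic length is in the spirit of Chekuri and Khanna (2005), and Aouad and Segev (2023) also treat heavy and light products separately.

**Organization.** Section 1 states the problem and the main theorem. Section 2 introduces the clocks. Section 3 constructs the candidates for a nest. Sections 4 and 5 combine the nests when there are many and few customers, respectively. Section 6 concludes.

## 1 Problem Formulation

There are $m$ nests, each with at most $n$ products. Product $j$ in nest $i$ has preference weight $v_{ij}>0$, revenue $r_{ij}\ge0$ and space requirement $w_{ij}>0$ per unit. Nest $i$ has dissimilarity parameter $\gamma_i\in(0,1]$, and the no purchase option has weight $v_0>0$. We let $U\ge2$ be such that $v_0$ and all $v_{ij}$ lie in $[1/U,U]$.

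If the remaining inventories are $x=(x_{ij})$, then nest $i$ has total weight $V_i(x)=\sum_j v_{ij}\mathbf 1(x_{ij}>0)$. A customer buys one unit of a product $j$ that is in stock in nest $i$ with probability
$$\frac{V_i(x)^{\gamma_i}}{v_0+\sum_l V_l(x)^{\gamma_l}}\cdot\frac{v_{ij}}{V_i(x)}. \tag{1}$$
With the remaining probability she buys nothing. A nonnegative integer vector $q$ is *feasible* if $\sum_{i,j}w_{ij}q_{ij}\le c$. Let $F(q,k)$ be the expected revenue from the first $k$ customers when the initial inventories are $q$. The number of customers $M$ is independent of their choices and has a known distribution with mean $\mu$. We take $M\ge1$, since conditioning on this event only rescales the objective. Our problem is
$$z^*=\max_{q\text{ feasible}}\ \mathbb E\,F(q,M). \tag{2}$$

We fix constants $\kappa\ge1$ and $\bar\gamma\in[1/2,1)$ and assume the following.

**(A1)** We have $\mathbb E M^2\le\kappa\mu^2$ and $\mathbb P\{M\le k\}\le\kappa k/\mu$ for all $k\ge0$.

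**(A2)** Each nest has $\gamma_i\le\bar\gamma$ or $\gamma_i=1$.

Every distribution with an increasing failure rate satisfies (A1) with $\kappa=2$. Indeed, it satisfies $\mathbb E(M-k)^+\le\mu\,\mathbb P\{M>k\}$ for all integers $k\ge0$. Summing over $k$ gives the first inequality in (A1), and $\mathbb E(M-k)^+\ge\mu-k$ gives the second. This covers deterministic, Poisson, binomial and geometric demand. Any distribution supported on an interval $[a,\kappa a]$ also satisfies (A1).

We count arithmetic operations, exponentials, logarithms and uniform random draws on real numbers at unit cost.

**Theorem 1** *Fix $\epsilon\in(0,1)$, $\kappa$ and $\bar\gamma$. There is a randomized algorithm that, on any instance satisfying* (A1) *and* (A2), *returns a feasible $\hat q$ such that $\mathbb E F(\hat q,M)\ge(1-\epsilon)z^*$ with probability at least $1-\epsilon$. Its running time is polynomial in $m$, $n$, $\mu$ and $\log U$.*

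A nest with $\gamma_i=1$ can be replaced by single product nests with weights $v_{ij}^2$ and dissimilarity parameters $1/2$, without changing (1). We therefore assume that $\gamma_i\le\bar\gamma$ for all $i$. Throughout, $O(\cdot)$ hides only absolute factors, whereas a *constant* may depend on the accuracy parameters, $\kappa$ and $\bar\gamma$.

Let $Z(k)$ be the maximum of $F(q,k)$ over feasible $q$. Sections 2 to 5 prove the following result.

**Proposition 2** *Fix a sufficiently small $\alpha>0$ and assume* (A2). *Given an integer $T\ge1$, let $Z=Z(T)$. In time polynomial in $m$, $n$, $T$ and $\log U$, we can generate a list of feasible vectors that has the following property with probability at least $1-\alpha$. For every feasible $q$ with entries at most $T$, some $\hat q$ in the list satisfies*
$$\sum_{\alpha^2T\le k\le T}\mathbb P\{M=k\}\,\big(F(q,k)-F(\hat q,k)\big)\le O(\alpha)\,Z.$$

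*Proof of Theorem 1.* We may assume that $\epsilon$ is small. Let $k_0=\lfloor\mu/2\kappa\rfloor+1$. By (A1), $\mathbb P\{M\ge k_0\}\ge1/2$, so $Z(k_0)\le2z^*$. The inventory left over from a feasible vector is feasible, so $Z(\cdot)$ is subadditive. It follows that $Z(k)\le(2+4\kappa k/\mu)z^*$ for all $k$.

Set $T=\lceil\kappa^2\mu/\epsilon\rceil$ and $\alpha=\epsilon^2/\kappa^3$, so that $\alpha Z=O(\epsilon)z^*$. The event $M>T$ contributes at most $(6\kappa/\mu)(\mathbb EM^2/T)z^*\le6\epsilon z^*$ to the objective. The event $M<\alpha^2T$ contributes at most $(\kappa\alpha^2T/\mu)Z\le2\alpha Z$. Capping the entries of an optimal solution at $T$ does not affect the first $T$ customers. Hence, with probability at least $1-\alpha$, the list in Proposition 2 contains a vector with $\mathbb E[F(\hat q,M)\mathbf 1(M\le T)]\ge(1-O(\epsilon))z^*$.

We estimate this quantity for each vector in the list by simulating $T$ customers. In each run, we add up the conditional expected revenue from customer $k$, given the inventory that she sees, with weight $\mathbb P\{k\le M\le T\}$. Each sample lies in $[0,TZ]$. Polynomially many samples therefore make all estimates accurate to within $\alpha Z$ with probability $1-\alpha$. We return the vector with the best estimate and rescale $\epsilon$. $\square$

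The accuracy in Theorem 1 plays no further role, and we reuse the symbol $\epsilon$ below. All inventory vectors from now on have entries in $\{0,\dots,T\}$.

## 2 Clock Representation

In this section, we represent the sales process in a way that makes the nests independent. Consider one nest and drop its index. Give each product $j$ an independent Poisson process of rate $v_j$. Let $L_j$ be its $q_j$-th point, with $L_j=0$ if $q_j=0$. We say that $j$ is *alive* at $s$ if $L_j>s$. Define
$$W(s)=\sum_jv_j\mathbf 1(L_j>s),\qquad \tau(s)=\int_0^sW(x)^{1-\gamma}dx,\qquad \sigma(t)=\sup\{s:\tau(s)\le t\}.$$
We call $\sigma(t)\in[0,\infty]$ the reading of the *clock* at time $t$, and we set $W(\infty)=0$. A unit of product $j$ is sold when the clock passes one of the first $q_j$ points of its Poisson process.

When the remaining weight is $W>0$, the clock advances by an exponential amount of rate $W$ until the next sale. This takes an exponential time of rate $W/W^{1-\gamma}=W^\gamma$, and the product sold is $j$ with probability $v_j/W$. Now run all nests independently, along with a Poisson process of rate $v_0$ for customers who buy nothing. The next event has exactly the probabilities in (1). We may therefore identify the $k$-th event with the $k$-th customer.

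Let $p_j(s)=\mathbb P\{L_j>s\}$. If $q_j\ge1$, then $L_j$ has a gamma distribution, and $\log p_j$ is concave with $p_j(0)=1$; see Barlow and Proschan (1975). Thus
$$p_j(\theta s)\le p_j(s)^\theta\ \text{ for }\theta\ge1,\qquad p_j(s+x)\le p_j(s)\,p_j(x). \tag{3}$$
For $X=\min\{L_j,y\}$ with $y\in(0,\infty]$, the second inequality gives $\mathbb E(X-x)^+\le\mathbb P\{X>x\}\,\mathbb EX$. Arguing as we did for $M$, we get
$$\mathbb EX^2\le2(\mathbb EX)^2,\qquad \mathbb P\{X\le\theta\,\mathbb EX\}\le\theta\ \text{ for }\theta>0. \tag{4}$$

The sales rate of the nest at time $t$ is $\lambda(t)=W(\sigma(t))^\gamma$, which is nonincreasing. We also define
$$G(s)=\sum_jv_j\min\{L_j,s\},\qquad A(s)=\sum_jr_jv_j\min\{L_j,s\},\qquad \Lambda(t)=\int_0^t\lambda(u)\,du=G(\sigma(t)).$$
The functions $\tau$, $G$, $A$ and $\Lambda$ are nondecreasing, concave and zero at zero. So multiplying the argument by $\theta\ge1$ multiplies the value by at most $\theta$. The definitions of $\sigma$, $\lambda$ and $\Lambda$ apply to any nonincreasing path $W$. Decreasing the path pointwise increases $\sigma$, and hence decreases $\lambda$ and $\Lambda$.

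Let $N(t)$ be the number of sales in the nest by time $t$, and let $h(t)=\mathbb EN(t)$. Let $a(t)$ be the expected revenue by time $t$. Let $a^*(t)$ be the largest expected revenue by time $t$ over all initial inventories $x\le q$.

**Lemma 3** *We have $h(t)=\mathbb E\Lambda(t)$ and $a(t)=\mathbb EA(\sigma(t))$. The value $h(t)$ is concave in $t$ and nondecreasing in $q$. Furthermore,*
$$\mathbb E\Lambda(t)^2\le2h(t)^2,\quad \mathbb EA(\sigma(t))^2\le2a^*(t)^2,\quad \mathbb E(N(t)-\Lambda(t))^2=h(t),\quad \operatorname{Var}N(t)\le h(t).$$

*Proof.* The variables $\Lambda(t)$ and $A(\sigma(t))$ are the time integrals of the sales rate and the revenue rate. This gives the three identities. The properties of $h$ follow from those of $\Lambda$. For either rate $g$, write $(\int_0^tg)^2=2\int_0^tg(u)\int_u^tg(u')\,du'du$. Given the history at time $u$, the inner integral has expectation at most $h(t)$ or $a^*(t)$, respectively. This gives the first two inequalities.

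For the last one, let $h_x$ be the expected sales over a given time from inventory $x$. Remove one unit of product $j$ from $x$ and use the same Poisson processes. The clock runs faster, so both the sales rate and the leftover inventory decrease. Hence $0\le h_x-h_{x-e_j}\le1$. The martingale obtained by conditioning $N(t)$ on the history has finite variation and jumps only at sales, by amounts of the form $1+h_{x-e_j}-h_x\in[0,1]$. Its quadratic variation is therefore at most $N(t)$. $\square$

We write $N_+$, $\Lambda_+$, $h_+$, $a_+$ and $a_+^*$ for the sums over all nests. In the first three, we include the customers who buy nothing, so that $h_+(t)=v_0t+\sum_ih_i(t)$. By independence, $\operatorname{Var}N_+(t)\le h_+(t)$. The next lemma converts between time and number of customers.

**Lemma 4** *If $q$ is feasible, then $a_+^*(t)\le(1+h_+(t)/T)Z$. If also $h_+(t)\le2T$ and $k\le T$, then*
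$$a_+(t)-3Z\,\mathbb P\{N_+(t)\ge k\}\ \le\ F(q,k)\ \le\ a_+(t)+Z\,\mathbb P\{N_+(t)<k\}.$$

*Proof.* Start from any $x\le q$ and divide the customers into blocks of size $T$. Given the past, each block yields expected revenue at most $Z$. Block $l+1$ contributes by time $t$ only if $N_+(t)\ge lT$, and this event is decided when block $l$ ends. Summing over $l\ge0$, and using the monotonicity of $h$ in the inventory, gives the first claim.

If customer $k$ arrives by time $t$, then the expected revenue between her arrival and time $t$ is at most $a_+^*(t)\le3Z$. If she does not, then the expected revenue from time $t$ through her arrival is at most $Z$. These observations give the two inequalities. $\square$

## 3 Candidate Inventory Vectors

In this section, we construct a polynomial list of inventory vectors for one nest. Any vector $q$ can be replaced by a member of the list that uses no more space, earns almost as much and takes hardly more customers away from the other nests.

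### 3.1 Matching Separable Statistics

Consider vectors $x=(x_1,\dots,x_d)$ in which each coordinate is chosen from an explicit list of options, and each option has a space requirement. A *statistic* is a function $\Phi(x)=\sum_j\phi_j(x_j)$ with explicitly given nonnegative terms. We say that $x'$ *$\eta$-matches* $x$ on $\Phi$ if
$$|\Phi(x')-\Phi(x)|\le\eta\Phi(x),\qquad\text{and}\qquad \max\{\phi_j(x_j),\phi_j(x_j')\}\le\eta\Phi(x)\ \text{ whenever }x_j'\ne x_j.$$

**Lemma 5** *Fix constants $k$ and $\eta>0$. Given a family of statistics, we can compute in polynomial time a list with the following property. For every $x$ and every $k$ statistics in the family, some $x'$ in the list uses no more space than $x$ and $\eta$-matches $x$ on all $k$ statistics.*

*Proof.* We enumerate the $k$ statistics. For each one, we guess $\hat\Phi$ with $\hat\Phi\le\Phi(x)\le2\hat\Phi$. There are polynomially many guesses, since $\Phi(x)$ is between its largest term and $d$ times that term. At most $2k/\eta$ coordinates have $\phi_j(x_j)>\eta\hat\Phi$ for some statistic. We guess these coordinates and their values.

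In the other coordinates, we allow only options with $\phi_j\le\eta\hat\Phi$ for all $k$ statistics, and we round these terms down to multiples of $\eta\hat\Phi/d$. If $\hat\Phi=0$, then they are already zero. A dynamic program over the coordinates finds a vector of least space for each attainable combination of rounded sums. There are at most $(d^2+1)^k$ combinations. Under the correct guesses, the vector with the same rounded sums as $x$ has the required properties. $\square$

We now compare two inventory vectors $q$ and $q'$ for one nest, marking the quantities for $q'$ with a prime. Both use the same Poisson processes, so $L_j'=L_j$ whenever $q_j'=q_j$.

We call a relation between $q$ and $q'$ *enforceable* if there are constants $k,\eta$ and a family of statistics, computable in polynomial time without knowing $q$, with the following property. For every $q$, there are $k$ statistics in the family such that the relation holds for each $q'$ that $\eta$-matches $q$ on them. Any constant number of enforceable relations can be enforced together. They may also be chosen, depending on $q$, from among polynomially many. By Lemma 5, a polynomial list then contains a suitable $q'$ for every $q$. All statistics below are finite sums of Poisson probabilities with explicit coefficients, so we can compute them.

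Fix a small constant $\epsilon>0$. Let $\mathcal T$ be the set of powers of $1+\epsilon$ in $[1/(2mnU),\,4T/v_0]$. Every time $u$ used below is within a constant factor of a point of $\mathcal T$. Since $W^{1-\gamma}\in[1/U,nU]$ when $W>0$, the reading $\sigma(u)$ is either infinite or in $[u/(nU),uU]$. Let $\mathcal S$ consist of $\infty$ and consecutive powers of $1+\epsilon$ that extend strictly beyond all these ranges on both sides. Both grids have polynomial size.

### 3.2 Comparing Weights and Revenues

The next lemma controls the remaining weight at a given clock reading, and for a bounded number of stockouts afterwards.

**Lemma 6** *Fix constants $\delta>0$ and $D$, and let $s>0$. The following is enforceable. With probability at least $1-\delta$, we have $W'((1+\epsilon)x)\le(1+\epsilon)W(x)$ for every $x\ge s$ such that at most $D$ of the $L_j$ lie in $(s,x]$.*

*Proof.* Order the products by decreasing weight, and let $H\ge32D/\epsilon$ be a large constant. Let $J$ be the shortest prefix with $\sum_{j\in J}p_j(s)\ge H$, or the set of all products if there is no such prefix. We match the statistics $\sum_{j\in J}p_j(s)$ and $\sum_{j\notin J}v_jp_j(s)$. Under $q$, the first is at most $H+1$. We denote the second by $g$.

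If $j\in J$ and $q_j'\ne q_j$, then $p_j'(s)\le\eta(H+1)$. By (3), the probability that any such product is alive at $(1+\epsilon)s$ under $q'$ is at most $2(H+1)(\eta(H+1))^\epsilon$. This is at most $\delta/2$ for small $\eta$. Outside this event, $J$ contributes no more to $W'((1+\epsilon)x)$ than to $W(x)$, for every $x\ge s$. If $J$ contains all products, then we are done.

Otherwise, let $\bar v$ be the smallest weight in $J$, and let $B=g+H\bar v$. Let $Y$ and $Y'$ be the weights alive at $s$ outside $J$ under $q$ and $q'$. Their means are within $\eta g$ of $g$, and their variances are at most $2\bar vg\le2B^2/H$. Choose $H$ large and then $\eta$ small. By Chebyshev's inequality, with probability at least $1-\delta/2$, both $Y$ and $Y'$ are within $\epsilon B/32$ of $g$, and at least $H/2$ products in $J$ are alive at $s$ under $q$.

For $x$ as in the lemma, we then have $W(x)\ge H\bar v/2+Y-D\bar v\ge B/4$. The products outside $J$ contribute at most $Y'$ to $W'((1+\epsilon)x)$ and at least $Y-D\bar v$ to $W(x)$. The difference is at most $3\epsilon B/32\le\epsilon W(x)$. $\square$

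We can also match the accumulated revenue at the random clock reading of $q$. We defer the proof to the appendix.

**Lemma 7** *Fix a constant $\delta>0$ and a time $u$, and let $\sigma=\sigma(u)$. It is enforceable that, with probability at least $1-2\delta$,*
$$|A'(\sigma)-A(\sigma)|\le\epsilon A(\sigma)+\epsilon\,\mathbb EA(\sigma).$$
*The same holds with $G$ in place of $A$.*

### 3.3 Comparing Clocks

It remains to ensure that the clock of $q'$ keeps up with the clock of $q$. We cannot apply Lemma 6 at every scale of $s$, because the number of scales is not constant. The next lemma handles all early scales with one statistic.

**Lemma 8** *There is a constant $K_1\ge1$, depending only on $\epsilon$, such that for any $s$ bounded above by a constant, the following is enforceable:*
$$\mathbb E\tau'(s)\le(1+O(\epsilon))\,\mathbb E\tau(s)+O(K_1+s).$$

*Proof.* Let $\bar W(x)=\mathbb EW(x)$ and $I=\int_0^s\bar W(x)^{1-\gamma}dx$. We first bound $\mathbb E\tau'(s)$ in terms of $I$, and then bound $I$ in terms of $\mathbb E\tau(s)$.

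By concavity, $W^{1-\gamma}\le(1-\gamma)W\theta^{-\gamma}+\gamma\theta^{1-\gamma}$ for all $\theta>0$. So, for any positive function $\theta(\cdot)$,
$$\mathbb E\tau'(s)\le(1-\gamma)\sum_jv_j\int_0^sp_j'(x)\,\theta(x)^{-\gamma}dx+\gamma\int_0^s\theta(x)^{1-\gamma}dx. \tag{5}$$
The sum on the right is a statistic. Let $R=(1+\epsilon)^{1/\gamma}$, and let $D$ be the least positive integer with $(1+\epsilon)^D\ge\max\{nT,s\}$. We consider nonincreasing functions $\theta$ with values in $\{1,R,\dots,R^D\}$ that equal $R^D$ on $(0,R^{-D})$ and are constant on $[R^l,R^{l+1})$ for $-D\le l<D$. There are at most $8^D$ such functions, which is polynomial in $nT$.

Given $q$, let $\theta$ on $[R^l,R^{l+1})$ be the largest allowed value not exceeding $\bar W(R^l)/R$, or one if there is none. At each $x$, either $\theta(x)=R^D$ or $\theta(x)\ge\bar W(x)/R^2$. Also, $\int_0^\infty\bar W=\sum_jq_j\le nT$. Therefore
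$$\int_0^s\bar W\theta^{-\gamma}\le(1+\epsilon)^2I+1.$$
For $x\ge R^{-D}$, we have $\theta(x)\le\max\{1,\bar W(x/R)/R\}$. A change of variables gives
$$\int_0^s\theta^{1-\gamma}\le1+s+R^\gamma I=1+s+(1+\epsilon)I.$$
Matching the statistic in (5) with $\eta\le\epsilon$ now yields $\mathbb E\tau'(s)\le(1+\epsilon)^3I+O(1+s)$.

To bound $I$, we may assume $q\ne0$. Fix $x>0$ and let $g=\bar W((1+\epsilon)x)$. For each stocked product, let $\tilde v_j=v_j\,p_j((1+\epsilon)x)/p_j(x)$. Then $\tilde v_j\le v_j$ and $\sum_j\tilde v_jp_j(x)=g$. We claim that, for a constant $C\ge1$ depending only on $\epsilon$,
$$\tilde v_j(1-p_j(x))\le2\epsilon g+C/x. \tag{6}$$
If $p_j(x)\ge1-\epsilon$, then the left side is at most $2\epsilon\tilde v_jp_j(x)\le2\epsilon g$. Otherwise, let $y=v_jx$. A Poisson variable of mean $y$ reaches $q_j$ with probability more than $\epsilon$, so $q_j\le y+\sqrt{y/\epsilon}$. By the Chernoff bound, $p_j((1+\epsilon)x)$ is then exponentially small in $y$ for large $y$, at a rate depending only on $\epsilon$. By (3), $x\tilde v_j\le y\,p_j((1+\epsilon)x)^{\epsilon/(1+\epsilon)}$, which is therefore bounded uniformly in $y$. This proves (6).

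Let $\tilde W=\sum_j\tilde v_j\mathbf 1(L_j>x)\le W(x)$. Given $L_j>x$, its mean is $g+\tilde v_j(1-p_j(x))$. Jensen's inequality and (6) give
$$\mathbb EW(x)^{1-\gamma}\ge\sum_j\tilde v_jp_j(x)\,\mathbb E[\tilde W^{-\gamma}\mid L_j>x]\ge g\Big(g+2\epsilon g+\frac Cx\Big)^{-\gamma}\ge g^{1-\gamma}\Big(1-2\epsilon-\frac{\gamma C}{xg}\Big).$$
Set $K_1=C/\epsilon$. At each $x$, either $g^{1-\gamma}\le\mathbb EW(x)^{1-\gamma}/(1-3\epsilon)$ or $g\le\gamma K_1/x$. Furthermore,
$$\int_0^s(\gamma K_1/x)^{1-\gamma}dx=\gamma^{-\gamma}K_1^{1-\gamma}s^\gamma\le2(K_1+s).$$
Hence $I\le(1+\epsilon)\int_0^s\bar W((1+\epsilon)x)^{1-\gamma}dx\le(1+O(\epsilon))\mathbb E\tau(s)+O(K_1+s)$. $\square$

We now join the early and late scales.

**Lemma 9** *There is a power $b=1+O(\epsilon)$ of $1+\epsilon$ such that, for any constant $\delta>0$ and any time $u$, the following is enforceable. With probability $1-O(\delta)$, there is a reading $Y$ satisfying*
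$$\sigma(u)\le Y\le\sigma(bu),\qquad (1+\epsilon)^2Y\le\sigma'(bu),\qquad W'((1+\epsilon)^2Y)\le(1+\epsilon)W(Y).$$

*Proof.* Multiplying all weights in the nest by $\theta$ divides the clock readings by $\theta$ and the times by $\theta^\gamma$. The statement is invariant under this change. We may thus assume that $u=K$, rescaling $\mathcal S$ accordingly, where $K\ge K_1/\epsilon$ is a constant much larger than $1/(\delta\epsilon^2)$.

We first show that $\tau(s)$ is concentrated. Let $\hat\tau(s)=\int_0^s\max\{W(x),1\}^{1-\gamma}dx$, so that $\tau(s)\le\hat\tau(s)\le\tau(s)+s$. The Poincaré inequality for a gamma variable $L$ of rate $v$ states that $\operatorname{Var}f(L)\le\mathbb E[L\,(df/dL)^2]/v$ for Lipschitz $f$. This is the spectral gap of the Laguerre operator; see Bakry et al. (2014). The derivative $\Delta_j$ of $\hat\tau(s)$ with respect to $L_j$ is the drop of the integrand at $L_j$ if $L_j<s$, and zero otherwise. We have $0\le\Delta_j\le v_j$ and $\sum_jL_j\Delta_j\le\hat\tau(s)$. Together with the Efron–Stein inequality, this gives, for every inventory vector,
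$$\operatorname{Var}\hat\tau(s)\le\mathbb E\sum_jL_j\Delta_j^2/v_j\le\mathbb E\hat\tau(s). \tag{7}$$

Take the least $s\in\mathcal S$ with $\mathbb P\{\sigma(K)>s\}\le\delta$, and let $s_1$ be the minimum of this value and $\epsilon K$. Then $\sigma(K)>s_1/(1+\epsilon)$ with probability more than $\delta$, and on this event $\hat\tau(s_1)\le(1+2\epsilon)K$. By (7) and the choice of $K$, we get $\mathbb E\hat\tau(s_1)\le(1+3\epsilon)K$. We enforce Lemma 8 at $s_1$ and apply (7) to both $q$ and $q'$. With probability $1-O(\delta)$,
$$\tau(s_1)\le(1+O(\epsilon))K,\qquad \tau'(s_1)\le\tau(s_1)+O(\epsilon K). \tag{8}$$

Let $Y=\max\{s_1,\sigma(K)\}$, so that $\tau(Y)\le(1+O(\epsilon))K$ under (8). We claim that we can enforce, with probability $1-O(\delta)$,
$$W'((1+\epsilon)^2x)\le(1+\epsilon)W(x)\qquad\text{for all }x\in[s_1,Y]. \tag{9}$$
If $s_1<\epsilon K$, then $Y=s_1$ with probability at least $1-\delta$, and Lemma 6 at $s_1$ suffices.

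If $s_1=\epsilon K$, then we apply Lemma 6 with $D=K/\delta$ at the points $\epsilon K(1+\epsilon)^l$, $l\ge0$, up to the first point $s_2$ that exceeds $K$. The number of points is constant, so we can make the total failure probability at most $\delta$. For $x\le s_2$, rounding $x$ up to one of these points gives (9). If $\sigma(K)>s_2$, then $s_2W(s_2)^{1-\gamma}\le\tau(s_2)\le K$, so $W\le1$ after $s_2$. In that case, $\int_{s_2}^{\sigma(K)}W\le\int_{s_2}^{\sigma(K)}W^{1-\gamma}\le K$. The expected number of sales with readings in $(s_2,\sigma(K)]$ is therefore at most $K$, and there are at most $D$ of them with probability at least $1-\delta$. Lemma 6 at $s_2$ then gives (9) for the remaining $x$.

Finally, (8) and (9) imply
$$\tau'((1+\epsilon)^2Y)\le(1+\epsilon)^2\tau'(s_1)+(1+\epsilon)^3(\tau(Y)-\tau(s_1))\le(1+O(\epsilon))K.$$
We choose $b$ so that both this quantity and $\tau(Y)$ are at most $bK$. $\square$

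### 3.4 Constructing the Candidates

The next theorem collects what we need from this section.

**Theorem 10** *Fix a small $\epsilon>0$ and an integer $k$. For each nest, we can compute in polynomial time a list $\mathcal A$ with the following property. For every $q$ and any $k$ times in $\mathcal T$, some $q'\in\mathcal A$ uses no more space than $q$ and satisfies, at each of these times $t$,*
$$a'(bt)\ge a(t)-O(\epsilon)\,a^*(t),\qquad h'(bt)\le(1+O(\epsilon))\,h(t).$$

*Proof.* By Lemma 5, it suffices to show that the two inequalities are enforceable for one $t$. Let $u_l=t(1+\epsilon)^{-l}$ for $0\le l\le\lceil2/\epsilon^2\rceil$. Since $\lambda$ is nonincreasing, $\sum_l\frac{\epsilon}{1+\epsilon}u_l\,\mathbb E\lambda(u_l)\le h(t)$. So one of these times, say $u_*$, satisfies $u_*\mathbb E\lambda(u_*)\le\epsilon h(t)$.

We enforce Lemma 9 at every $u_l$, Lemma 7 for $A$ at time $t$, and Lemma 7 for $G$ at time $bu_*$. We choose $\delta$ so that all of their conclusions hold on an event $\mathcal E$ of probability at least $1-\epsilon^2$.

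On $\mathcal E$, we have $\sigma'(bt)\ge\sigma(t)$, so $A'(\sigma'(bt))\ge(1-\epsilon)A(\sigma(t))-\epsilon a(t)$. By Lemma 3 and the Cauchy–Schwarz inequality, the complement of $\mathcal E$ contributes at most $\sqrt2\,\epsilon a^*(t)$ to $\mathbb EA(\sigma(t))$. This proves the first inequality.

For the second, let $b_1=(1+\epsilon)b$. On $\mathcal E$, Lemma 9 gives $\lambda'(bu_l)\le(1+\epsilon)\lambda(u_l)$ for all $l$. By monotonicity, $\lambda'(b_1u)\le(1+\epsilon)\lambda(u)$ for all $u\in[u_*,t]$. Integrating gives
$$\Lambda'(b_1t)-\Lambda'(b_1u_*)\le(1+O(\epsilon))(\Lambda(t)-\Lambda(u_*)).$$
Let $Y$ be the reading from Lemma 9 at $u_*$. Once the clock of $q'$ passes $(1+\epsilon)^2Y$, its sales rate is at most $(1+\epsilon)\lambda(u_*)$. Since $Y\le\sigma(bu_*)$, Lemma 7 gives
$$\Lambda'(b_1u_*)\le(1+\epsilon)^2G'(\sigma(bu_*))+O(u_*\lambda(u_*))\le(1+O(\epsilon))\Lambda(u_*)+O(\epsilon)h(t)+O(u_*\lambda(u_*)).$$
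Adding the two bounds, we get $\mathbb E[\Lambda'(bt)\mathbf 1_{\mathcal E}]\le(1+O(\epsilon))h(t)$. By Lemma 3, the complement of $\mathcal E$ contributes at most $\sqrt2\,\epsilon h'(bt)$ to $\mathbb E\Lambda'(bt)$. Rearranging completes the proof. $\square$

## 4 Many Customers

In this section, we prove Proposition 2 when $T$ exceeds a sufficiently large constant $T_1$. The candidates may need slightly more customers than the vector that they replace. This could be costly, because the last few customers may be the ones who buy an expensive product. We first create slack in the number of customers, and then combine the nests.

### 4.1 Creating Slack

Given $q$, define a random vector $\tilde q\le q$ as follows. Independently for each product, set $\tilde q_{ij}=0$ with probability $\alpha$, and $\tilde q_{ij}=\lceil(1-\alpha)q_{ij}\rceil$ otherwise.

**Lemma 11** *There is a constant $\beta\in(0,\alpha^2/2)$ such that, if $T$ exceeds a large enough constant, then every feasible $q$ and every integer $k\in[\alpha^2T,T]$ satisfy*
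$$\mathbb E\,F(\tilde q,k-\lceil\beta T\rceil)\ge F(q,k)-O(\alpha)Z.$$

*Proof.* Let $\zeta\le\alpha^2$ be a small constant and let $\delta=\zeta^{6/(1-\bar\gamma)}$. Choose $t$ with $h_+(t)=(1+\zeta/8)k$. For large $T$, Lemma 4 and Chebyshev's inequality give $F(q,k)\le a_+(t)+\alpha Z$. We examine the thinned system at time $\tilde t=(1-\zeta/2)t$. We mark its quantities with a tilde and include the randomness of $\tilde q$ in all probabilities and expectations.

Consider one nest, and write $\sigma=\sigma(t)$. Lemma 12 in the appendix shows that, for small enough $\zeta$,
$$\tilde p_j((1-\zeta)s)\le p_j(s)\qquad\text{whenever }p_j((1-\zeta)s)\ge\delta.$$
Couple $L_j$ and $\tilde L_j$ through a common quantile, independently across products. Then $\tilde L_j\le L_j$, and
$$\tilde W((1-\zeta)s)\le W(s)+X(s),\qquad\text{where } X(s)=\sum_{j:\,p_j((1-\zeta)s)<\delta}v_j\mathbf 1(L_j>(1-\zeta)s). \tag{10}$$

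Condition on the values $\min\{L_j,s/2\}$, which determine whether $\sigma\ge s/2$. By (3) and $\zeta\le1/4$, each stocked product in the sum has $p_j((1-\zeta)s)/p_j(s/2)\le\delta^{1/3}$. So $X(s)$ has conditional mean at most $\delta^{1/3}W(s/2)$. For $\rho\in\{1-\gamma,1\}$, Jensen's inequality gives
$$\mathbb E\int_0^\sigma X^\rho\le\delta^{\rho/3}\,\mathbb E\int_0^\infty\mathbf 1(\sigma\ge s/2)\,W(s/2)^\rho ds\le2\zeta^2\,\mathbb E\int_0^\sigma W^\rho.$$
Thus
$$\mathbb E\int_0^\sigma X^{1-\gamma}\le2\zeta^2t,\qquad \mathbb E\int_0^\sigma X\le2\zeta^2h(t). \tag{11}$$

We first bound the revenue. By (10), $\tilde\tau((1-\zeta)\sigma)\le(1-\zeta)(t+\int_0^\sigma X^{1-\gamma})$. By (11), this is at most $\tilde t$ with probability at least $1-4\zeta$. In that case, $\tilde A(\tilde\sigma(\tilde t))\ge(1-\zeta)\tilde A(\sigma)$. Since $\tilde A\le A$, Lemma 3 shows that the exceptional event contributes $O(\sqrt\zeta)a^*(t)$ to $\mathbb E\tilde A(\sigma)$.

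Let $\sigma_j\le\sigma$ be the reading at time $t$ when $L_j$ is replaced by $\infty$. It is independent of $(L_j,\tilde L_j)$, and $\min\{L_j,\sigma\}=\min\{L_j,\sigma_j\}$. For fixed $y$, the quantity $v_j\mathbb E\min\{L_j,y\}$ is the expected minimum of $q_j$ and a Poisson variable of mean $v_jy$. Hence $\mathbb E\min\{\tilde L_j,y\}\ge(1-\alpha)^2\,\mathbb E\min\{L_j,y\}$. Taking $y=\sigma_j$ gives $\mathbb E\tilde A(\sigma)\ge(1-\alpha)^2a(t)$. Summing over the nests and using $a_+^*(t)\le3Z$, we obtain
$$\tilde a_+(\tilde t)\ge a_+(t)-O(\alpha)Z. \tag{12}$$

We next bound the number of customers. The path $\max\{W(s),\tilde W((1-\zeta)s)\}$ is nonincreasing and lies between $W$ and $W+X$. Its clock at time $t$ reads at most $\sigma$, so its integrated sales rate is at most $\Lambda(t)+\int_0^\sigma X$. It dominates the path $\tilde W((1-\zeta)s)$, whose integrated sales rate at time $t$ is $\tilde\Lambda((1-\zeta)t)/(1-\zeta)$. By the concavity of $\tilde\Lambda$,
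$$\tilde\Lambda(\tilde t)\le(1-\zeta/2)\Big(\Lambda(t)+\int_0^\sigma X\Big).$$
Sum this inequality over the nests and add the customers who buy nothing. By (11), the integrals of $X$ total at most $\zeta h_+(t)/16$ with probability $1-O(\zeta)$. By Lemma 3, both $\Lambda_+(t)-h_+(t)$ and $\tilde N_+(\tilde t)-\tilde\Lambda_+(\tilde t)$ have second moment $O(T)$. We have $(1-\zeta/2)(1+\zeta/16)(1+\zeta/8)\le1-5\zeta/16$ and $k\ge\alpha^2T$. So, for large $T$, we get $\tilde N_+(\tilde t)<(1-\zeta/4)k$ with probability $1-O(\zeta)$.

Set $\beta=\zeta\alpha^2/8$, so that $k-\lceil\beta T\rceil\ge(1-\zeta/4)k$ for large $T$. We apply the lower bound in Lemma 4 to each realization of $\tilde q$, take expectations and use (12). $\square$

### 4.2 Combining the Nests

Choose the constant $\epsilon$ in Section 3 to be a sufficiently small multiple of $\beta$. The algorithm has three steps.

1. For each nest, compute the list $\mathcal A_i$ of Theorem 10 for $\lfloor4/\beta\rfloor$ times. Discard the candidates that use more than $c$ units of space.
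2. For each candidate and each $t\in\mathcal T$, estimate $h_i(t)$ to within $\epsilon T/m$ and $a_i(t)$ to within $\epsilon Z/m$, by averaging samples of $\Lambda(t)$ and $A(\sigma(t))$.
3. Apply Lemma 5 with the nests as coordinates, the candidates as options, $\eta=\epsilon$ and $2\lfloor4/\beta\rfloor$ statistics. The family consists of the estimates of $\sum_ih_i(t)$ and $\sum_ia_i(t)$ for $t\in\mathcal T$. Return the feasible vectors in the resulting list.

To see that the second step takes polynomial time, note that $h_i(t)\le nT$. Applying Lemma 4 to the vector that stocks only this candidate gives $a_i^*(t)\le(n+5)Z$. By the second moment bounds in Lemma 3, polynomially many samples make all estimates accurate with probability $1-\alpha$. The number of samples does not depend on $Z$. We assume from now on that the estimates are accurate.

*Proof of Proposition 2 for $T>T_1$.* Given $q$, average Lemma 11 over $k$. Some realization $q^\circ$ of $\tilde q$ then satisfies
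$$\sum_{\alpha^2T\le k\le T}\mathbb P\{M=k\}\big(F(q,k)-F(q^\circ,k-\lceil\beta T\rceil)\big)\le O(\alpha)Z. \tag{13}$$
For $l=1,\dots,\lfloor4/\beta\rfloor$, let $t_l$ be the first point of $\mathcal T$ with $h_+^\circ(t_l)\ge l\beta T/4$. We have $v_0t\le h_+^\circ(t)\le2mnUt$. So, for large $T$, the point $t_l$ exists and is not the smallest point of $\mathcal T$. By concavity, $h_+^\circ(t_l)\le(1+\epsilon)l\beta T/4\le2T$. In particular, $t_l\le2T/v_0$ and $bt_l\in\mathcal T$.

Replace $q^\circ$ in each nest by the candidate that Theorem 10 provides for the times $t_l$. The resulting vector is feasible. The third step therefore produces a feasible $\hat q$ that matches it on the estimates at all times $bt_l$. By Lemma 4, the terms $a_i^*(t_l)$ in Theorem 10 total at most $3Z$. Thus, for every $l$,
$$\hat a_+(bt_l)\ge a_+^\circ(t_l)-O(\epsilon)Z,\qquad \hat h_+(bt_l)\le l\beta T/4+O(\epsilon)T\le(l+1)\beta T/4.$$

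Given $k\in[\alpha^2T,T]$, choose $l$ with $k-3\beta T/4\le l\beta T/4\le k-\beta T/2$. The mean of $N_+^\circ(t_l)$ exceeds $k-\lceil\beta T\rceil$ by at least $\beta T/4$. The mean of $\hat N_+(bt_l)$ is below $k$ by at least $\beta T/4$. Both variances are at most $2T$. For large $T$, Lemma 4 and Chebyshev's inequality give
$$F(\hat q,k)\ge\hat a_+(bt_l)-\alpha Z\ge a_+^\circ(t_l)-O(\alpha)Z\ge F(q^\circ,k-\lceil\beta T\rceil)-O(\alpha)Z.$$
Combining this inequality with (13) completes the proof. $\square$

## 5 Few Customers

When $T\le T_1$, the number of customers by a given time is not concentrated. However, only a constant number of units can be sold. We copy the inventories of a constant number of products exactly, and show that stockouts of the other products have little effect.

*Proof of Proposition 2 for $T\le T_1$.* Set $\delta=\alpha/T^2$, $H=T+\lceil T/\delta\rceil$, $H'=T+\lceil HT/\delta\rceil$ and $\eta=1/(2H')$. Given $q$, call the $H$ nests with the largest values of $V_i(q)^{\gamma_i}$ the *core* nests. If $m\le H$, then all nests are core nests. In a core nest, order the products by decreasing weight. The *head* is the shortest prefix that contains $H'$ stocked products, or the whole nest if there is no such prefix. Other nests have empty heads. The products outside the head form the *tail*.

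In each nest, we apply Lemma 5 with three statistics for each possible head. They are the number of stocked head products, and the sums of $v_{ij}$ and of $v_{ij}r_{ij}$ over the stocked tail products. Since $\eta H'<1$, some candidate equals $q$ on the head and has both tail sums within a factor $1\pm\eta$.

We then apply Lemma 5 across the nests. For each core nest, we match the indicator that this candidate is chosen. Over the other nests, we match the sum of $V_i^{\gamma_i}$ and the sum of the *numerators* $V_i^{\gamma_i-1}\sum_jv_{ij}r_{ij}\mathbf 1(q_{ij}>0)$, where an empty nest has numerator zero. There are polynomially many choices of the core nests and their candidates, so the family has polynomial size. The resulting list contains a feasible $\hat q$ that agrees with $q$ on all heads. It also agrees with $q$, within a factor $1\pm O(\eta)$, on the tail sums of each core nest and on the two sums over the other nests.

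Let $y$ be any vector of head inventories obtained from $q$ by removing fewer than $T$ units. Consider the assortment made of the head products in stock under $y$ and all tail products stocked by $q$. Let $V_i(y)$, $D(y)$ and $\Pi(y)\le Z$ be its nest weights, its denominator $v_0+\sum_lV_l^{\gamma_l}$ and its expected revenue from one customer.

By the choice of $H'$, a tail product in core nest $i$ has weight at most $\delta V_i(y)/(HT)$. By the choice of $H$ and the definition of matching, a nest outside the core has $V_i^{\gamma_i}\le2\delta D(y)/T$ under both $q$ and $\hat q$. Consider either system when one of the first $T$ customers arrives and the head inventories are $y$. The actual core nest weights and denominator are then within a factor $1\pm O(\delta)$ of $V_i(y)$ and $D(y)$. So the purchase probabilities of head products in the two systems agree within this factor. We can therefore couple the systems so that their head inventories agree throughout with probability $1-O(\delta T)$.

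We next compare revenues. A *group* is either a tail product of a core nest or an entire nest outside the core. The revenue that a group earns from a customer is its current numerator times a multiplier. For a tail product in stock, the numerator is $v_{ij}r_{ij}$ and the multiplier is $V_i(y)^{\gamma_i-1}/D(y)$, up to a factor $1\pm O(\delta)$. For a nest, the multiplier is $1/D(y)$, up to the same factor. If every group kept its initial numerator, then a customer would yield $(1\pm O(\delta))\Pi(y)$ in either system. It remains to bound the effect of the groups that have already made a sale.

Fix one of the two systems, and give each group the largest numerator attained by a subset of its stocked products. Offering these subsets along with the head products in $y$ is feasible. Hence, for every $y$, the sum over the groups of the largest numerator times the multiplier is at most $2Z$.

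The nests outside the core share one multiplier, so we may use this bound at the $y$ that maximizes it. Each of these nests makes a sale with probability $O(\delta)$. Their sales thus change the expected revenue from a customer by $O(\delta)Z$. The tail products of one core nest also share a multiplier, and each makes a sale with probability $O(\delta/H)$. Over all core nests, their sales also change it by $O(\delta)Z$.

Adding over the customers and accounting for the failure of the coupling, we get $|F(\hat q,k)-F(q,k)|=O(\delta T^2)Z=O(\alpha)Z$ for all $k\le T$. $\square$

This completes the proofs of Proposition 2 and Theorem 1.

## 6 Conclusions

We showed that, under (A1) and (A2), stockout-based substitution under the nested logit model admits a randomized polynomial time approximation scheme with a space constraint across nests. The decomposition by nests that underlies the static problem survives st 
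ockouts. Each nest can be summarized by a polynomial list of candidates, and the candidates can be combined by a dynamic program.

The result concerns approximability. The degree of the polynomial grows very quickly with the accuracy, and we have not implemented the algorithm. Several questions remain. The gap between $\bar\gamma$ and one is used only in Lemma 11, and we do not know whether it can be removed. Our argument does not cover demand that is spread over many orders of magnitude, or trees with more than two levels. It would also be useful to have a running time that is polynomial in $\log\mu$, or in $1/\epsilon$.

## A Appendix: Omitted Proofs

### A.1 Proof of Lemma 7

The claim for $G$ is the special case with unit revenues, so we consider $A$. Let $\sigma^+$ be $\sigma$ rounded up to $\mathcal S$. By concavity, $A(\sigma)\le A(\sigma^+)\le(1+\epsilon)A(\sigma)$, and likewise for $A'$. It therefore suffices to enforce $|A'(\sigma^+)-A(\sigma^+)|\le\epsilon\,\mathbb EA(\sigma)$ with probability at least $1-2\delta$.

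Let $y$ be the least point of $\mathcal S$ with $\mathbb P\{\sigma^+>y\}\le\delta$, and let $g=\mathbb EA(y)$. The event $\sigma^+\ge y$ has probability at least $\delta$. Let $X_j$ be a term of $A(y)$ with positive mean. By (4), with probability at least $\delta/2$ this event occurs and $X_j>(\delta/2)\mathbb EX_j$. Summing over $j$ gives $\mathbb EA(\sigma^+)\ge\delta^2g/4$, so
$$\mathbb EA(\sigma)\ge\delta^2g/8. \tag{14}$$

Let $S=\min\{\sigma^+,y\}$. For a large constant $k$, let $y_1\le\dots\le y_k=y$ be the quantiles of $S$ at levels $1/k,\dots,1$. We match the statistics $\mathbb EA(y_l)$ for $l=1,\dots,k$. If $g=0$, then $A(y)$ and $A'(y)$ both vanish, and we are done.

Otherwise, $A'(y_l)-A(y_l)$ has mean at most $\eta g$ in absolute value. It is a sum of independent terms, and only the products with $q_j'\ne q_j$ contribute. For these products, the terms of $A(y_l)$ and $A'(y_l)$ have means at most $\eta g$. By (4), the variance is at most $6\eta g^2$. Hence $\mathbb E|A'(y_l)-A(y_l)|\le4\sqrt\eta\,g$.

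Let $\bar S$ be the least $y_l$ that is at least $S$. For a fixed $s$, the event $S\le s<\bar S$ places $S$ in one particular open interval between consecutive quantiles, or below the first one. So it has probability at most $1/k$. By (3), $\min\{p_j(s),1/k\}\le p_j(s/2)/\sqrt k$. Therefore
$$\mathbb E[A(\bar S)-A(S)]\le\sum_jr_jv_j\int_0^y\min\{p_j(s),1/k\}\,ds\le\frac{2g}{\sqrt k}.$$
Since $\mathbb EA'(y)\le2g$, the same argument gives the bound $4g/\sqrt k$ for $A'$. Altogether,
$$\mathbb E|A'(S)-A(S)|\le\big(6/\sqrt k+4k\sqrt\eta\big)g.$$
Choose $k$ and then $\eta$ so that the right side is at most $\epsilon\delta^3g/8$. By Markov's inequality and (14), we have $|A'(S)-A(S)|\le\epsilon\,\mathbb EA(\sigma)$ with probability at least $1-\delta$. Finally, $S=\sigma^+$ with probability at least $1-\delta$. $\square$

### A.2 Lemma 12

The proof of Lemma 11 uses the following comparison. Consider a product with weight $v$ and inventory $q\ge1$. Let $p$ and $\tilde p$ be the survival functions of its lifetime before and after the thinning in Section 4.1.

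**Lemma 12** *Let $\delta=\zeta^{6/(1-\bar\gamma)}$. If $\zeta$ is small enough in terms of $\alpha$ and $\bar\gamma$, then $\tilde p(y)\le p(y/(1-\zeta))$ whenever $p(y)\ge\delta$.*

*Proof.* The moment generating function of the gamma distribution gives $p(y)\le2^qe^{-vy/2}$. So $p(y)\ge\delta$ implies $vy\le2(q+\log(1/\delta))$. The failure rate of the lifetime is at most $v$, and $y/(1-\zeta)-y\le2\zeta y$. Hence
$$p(y/(1-\zeta))\ge p(y)\,e^{-4\zeta(q+\log(1/\delta))}. \tag{15}$$
Also, $\tilde p\le(1-\alpha)p$ by the definition of the thinning. We consider three cases, taking $\zeta$ small in each.

First, suppose $q\le\zeta^{-1/2}$. The exponential factor in (15) is then at least $1-\alpha$, and the result follows.

Second, suppose $q>\zeta^{-1/2}$ and $vy\le(1-\alpha/2)q$. Then $vy/(1-\zeta)\le(1-\alpha/4)q$. Chebyshev's inequality gives $p(y/(1-\zeta))\ge1-16/(\alpha^2q)\ge1-\alpha\ge\tilde p(y)$.

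Third, suppose $q>\zeta^{-1/2}$ and $vy>(1-\alpha/2)q$. The thinned inventory is at most $(1-3\alpha/4)q$, so the Chernoff bound for the Poisson distribution gives $\tilde p(y)\le e^{-\alpha^2q/32}$. Since $q>\zeta^{-1/2}$ and $\log(1/\delta)$ grows only logarithmically in $1/\zeta$, this is at most $\delta e^{-4\zeta(q+\log(1/\delta))}$. The result follows from (15). $\square$
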